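# The Optimal Fan-Out of Parallel Load Balancing on Almost-Regular Client-Server Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ clients, each with at most $d=O(1)$ balls, that are connected to $n$ servers by an almost-regular bipartite graph of degree $\Delta$. Nodes know their links only through local labels. For $\Delta=\Omega(\log^2 n)$, Clementi, Natale and Ziccardi obtained constant maximum load in $O(\log n)$ rounds with $O(n)$ messages. Their protocol may require a single client to contact order $\log n$ servers, whereas two contacts suffice on the complete graph.

We ask how many links the busiest node has to open, and call this number the *fan-out*. We determine its worst-case order for every degree. Constant load needs fan-out $\Theta(\Delta)$ when $\Delta=O(\sqrt{\log n})$, and $\Theta(\sqrt{\log n/\log\Delta})$ when $\Delta\ge\log n$. On regular graphs with one ball per client and $\omega(\sqrt{\log n})\le\Delta\le n^{o(1)}$, the optimal fan-out for a fixed load $L\ge2$ is
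$$(1+o(1))\sqrt{\frac{\log n}{L\log(\Delta/\sqrt{\log n})}}\,.$$

The lower bound allows adaptivity, unbounded time and unbounded messages. The upper bound is attained by a simple non-adaptive protocol in which servers may evict balls. When $\Delta$ is at least a large constant times $\log n$, this protocol also takes $O(\log n)$ rounds and $O(n)$ messages, with high probability.

## 1 Introduction

### 1.1 The Framework and the Question

We work in the model of Clementi, Natale and Ziccardi [8]. A bipartite graph $G$ joins a set $\mathcal C$ of $n$ *clients* to a set $\mathcal S$ of $n$ *servers*. Every client has at most $d=O(1)$ balls, and each ball must be placed on a neighboring server. The graph is *almost-regular*: the minimum client degree is $\Delta$, and server degrees are at most $\rho\Delta$ for a constant $\rho$. The nodes communicate in synchronous rounds over the edges of $G$, and the aim is to keep the maximum server load constant.

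In the protocol SAER of [8], every unassigned ball tries a new random neighbor in each round. A server stops accepting once it has received too many requests. If $\Delta=\Omega(\log^2n)$, then w.h.p. the protocol ends in $O(\log n)$ rounds, and its *work*, the total number of messages, is $O(n)$. (Here *w.h.p.* means with probability $1-n^{-\Omega(1)}$. All logarithms are natural.)

Linear work means that an average client contacts $O(1)$ servers. For an individual client, the guarantee is only $O(\log n)$. The individual cost matters when each contact is a connection that has to be set up or authenticated. It is also the basic parameter of non-adaptive protocols [1], in which a client fixes its candidate servers in advance. On the complete graph, two candidates per ball give constant load [20]. This suggests the following question.

> *On a constrained topology, how many servers must a client be prepared to contact?*

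We call the largest number of links opened by one node the *fan-out*. Links opened by servers are counted too, so a protocol cannot avoid the cost by letting the servers search for the clients.

### 1.2 Our Contribution

We find the order of the optimal worst-case fan-out for every degree. Fix a load $L>\rho d$ and put
$$\kappa=\sqrt{\frac{\log n}{L\,\ell}}\,,\qquad\text{where }\ \ell=\log\frac{\Delta}{\sqrt{\log n}}\,.\tag{1}$$
The optimal fan-out is $\Theta(\Delta)$ for $\Delta=O(\sqrt{\log n})$, and $\Theta(\kappa)$ for $\Delta=\omega(\sqrt{\log n})$. In the second case it is $(1+o(1))\kappa$ if $d=1$ and $\Delta=n^{o(1)}$.

Thus $O(\sqrt{\log n})$ contacts suffice on every almost-regular graph. On regular graphs of degree $\log^2n$ with one ball per client, the threshold for load 2 is $(1+o(1))\sqrt{\log n/(3\log\log n)}$.

We also obtain the trade-off with the load. For $\Delta\ge\log n$ and $k$ above a constant, the best load achievable with fan-out $k$ is
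$$\Theta\Big(1+\frac{\log n}{k^2\log\Delta}\Big).$$
The lower bound holds for all $k\geq 1$. At degree $\log^2 n$, therefore, a constant number of contacts gives the same worst-case order of load as a single random choice.

These upper bounds come from one protocol, ARES (*Accept or Replace, Evicting by Seniority*). Each ball cycles through a random list of $k$ neighbors and gains one level of seniority after each pass. A full server evicts a junior ball to admit a senior one.

Suppose that $\Delta\ge\eta\log n$ for a large constant $\eta$. Then ARES attains the optimal fan-out with the time and work bounds of SAER. Its load can be taken to be $\lfloor\rho d\rfloor+1$, whereas the analysis in [8] needs at least $32\rho d$.

**Algorithm Analysis: An Overview.** ARES terminates exactly when the random lists satisfy Hall's condition with capacity $L$. The likeliest violation consists of $Lk+1$ balls that draw the same $k$ servers. Its probability is about $(k/\Delta)^{Lk^2}$, and equating this with $1/n$ gives (1). We show that larger violations are no more likely, and that no protocol can avoid this one.

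For time and work, the main difficulty is that evictions may cascade. We use two stages. A Poisson comparison shows that, after a constant number of rounds, every neighborhood has many servers with spare capacity and few unassigned balls. A count of witness forests then shows that the balls that complete a pass form clusters of size $O(\log n/k)$. These clusters are too sparse to use up the spare capacity, and each of them sends only $O(\log n)$ requests.

**Remark.** In ARES, requests carry a level and acceptances can be revoked. Neither is allowed in [8]. We therefore give a variant, ERAS, that uses only final one-bit answers. For $\eta\log n\le\Delta\le\exp((\log n)^{1/4})$, it has constant load, linear work and completion time $O(\sqrt{\log n/\log\Delta})$. This time is optimal among protocols that, like SAER, open $O(1)$ links per node in each round.

### 1.3 Previous Work

**Algorithms on the Complete Bipartite Graph.** Azar et al. [3] established the power of two choices for sequential allocation, and Adler et al. [1] introduced its parallel version. Stemann's collision protocol [20] reaches constant load with two candidates per ball in $O(\log\log n)$ rounds. Lenzen and Wattenhofer [18] obtain load 2 and linear work in $\log^*n+O(1)$ rounds. Their lower bound on time, like ours on fan-out, uses the absence of global link labels. Bertrand and Lenzen [6] estimate the load distribution of parallel protocols round by round. Our first stage is a one-sided estimate of this kind for arbitrary almost-regular graphs.

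**Sequential Algorithms on Restricted Graphs.** Kenthapadi and Panigrahy [15] study two choices given by a random edge of a $\Delta$-regular graph. Their bounds contain a term of order roughly $\log n/\log\Delta$. Godfrey [12] and Berenbrink et al. [5] obtain constant load when each ball inspects a whole balanced set of $\Omega(\log n)$ bins.

Greenhill, Mans and Pourmiri [13] sample $k$ bins from such a set. They obtain load $\log_k\log n+O(1)$, provided that no pair of bins appears together too often, and they prove a lower bound for constant $k$. We need no assumption on pairs. Our forest counts belong to the witness-tree method used in [13, 15].

**Parallel Algorithms on Restricted Graphs.** SAER derives from the protocol RAES of Becchetti et al. [4] for dense regular graphs. Cruciani [9] extended the analysis of RAES to dense irregular graphs. Brandt et al. [7] and Maus, Nolin and Schager [19] give fast algorithms for the closely related hypergraph sinkless orientation problem. In their models, a node may use all of its links at no cost.

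**Random Lists and Promotions.** The closest analogue of our threshold comes from graph coloring. The exponent $k^2$ appears in the work of Krivelevich and Nachmias [17] on coloring from random lists of size $k$. Alon and Assadi [2] prove that lists of size $\Theta(\sqrt{\log n})$ are necessary and sufficient for $(1+\varepsilon)\Delta$-coloring. Their obstruction is a clique with identical lists, and our lower bound adapts it to protocols in which both sides open links adaptively. Their upper bound does not apply here, since a ball with $\Delta$ options may compete with $\Theta(\Delta^2)$ other balls.

The rule used by ARES is deferred acceptance [11] with promotions, as in Király [16] and Kavitha [14]. Our contribution is its analysis on short random lists.

## 2 The ARES Protocol and the Main Theorems

### 2.1 Preliminaries

Fix constants $d\in\mathbb N$ and $\rho\ge1$, and write $\lambda=\rho d$. A bipartite graph on $n$ clients and $n$ servers is *$(\Delta,\rho)$-almost-regular* if its minimum client degree is $\Delta$ and its maximum server degree is at most $\rho\Delta$.

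Each round has two phases. Clients send messages in the first and servers in the second. A node addresses its links by arbitrary local labels, and it learns which neighbor is behind a label only through a message on that link. The node that sends the first message on a link *opens* it. A ball can be assigned only through an open link.

The *fan-out* of an execution is the maximum number of links opened by a node. Its *completion time* is the number of rounds, and its *work* is the number of messages.

We assume throughout that $n$ is large. The symbol $k_0$ denotes a sufficiently large constant. It depends on $d$ and $\rho$, and also on $L$ and $\varepsilon$ in statements where these are fixed.

### 2.2 A Simple Protocol with Small Fan-Out

A ball is *alive* when no server holds it. Its *level* is the level of its most recently handled request, and is initially 0. A server is *full* when it holds $L$ balls.

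> **Algorithm 1: Protocol ARES$(k,L)$**
>
> **Initialization.** Each ball $b$ independently draws a uniformly random list $X_b(0),\dots,X_b(k-1)$ of distinct neighbors of its client. These are its *candidates*. It sets $j_b=0$.
>
> **Phase 1.** Each alive ball $b$ sends a request of level $\lfloor j_b/k\rfloor$ to $X_b(j_b\bmod k)$, and then increases $j_b$ by one.
>
> **Phase 2.** Each server $u$ handles its requests one at a time, in uniformly random order.
> 1. If $u$ is not full, it accepts the request.
> 2. Otherwise, if $u$ holds a ball of lower level than the request, it evicts its oldest ball of lowest level and accepts the request. The evicted ball is notified and becomes alive.
> 3. Otherwise, $u$ rejects the request.

**Remarks.** (i) The protocol *terminates* when no ball is alive. In every execution the load is at most $L$ and the fan-out is at most $dk$. (ii) Clients need to know only $k$, and servers only $L$. All candidates are chosen before any communication.

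### 2.3 Performance Analysis of ARES

Given constants $L$ and $\varepsilon\in(0,1)$, let
$$k^*=\max\{k_0,\lceil(1+\varepsilon)\kappa\rceil\}.$$

**Theorem 1 (Termination).** *There is a constant $c=c(d,\rho)$ with the following property. Let $G$ be $(\Delta,\rho)$-almost-regular, and let $k\le\Delta$ and $L>\rho d$ be integers. Then ARES$(k,L)$ terminates w.h.p. in each of these cases:*

- *(a) $k\ge\min\{\Delta,c\sqrt{\log n}\}$;*
- *(b) $L$ and $\varepsilon$ are constants, $\Delta=\omega(\sqrt{\log n})$ and $k=k^*$;*
- *(c) $\Delta\ge\log n$, $k\ge k_0$ and $L\ge c\log n/(k^2\log\Delta)$.*

**Theorem 2 (Time and work).** *Fix an integer $L>\rho d$ and $\varepsilon\in(0,1)$. There is a constant $\eta$ such that the following holds w.h.p. on every $(\Delta,\rho)$-almost-regular graph with $\Delta\ge\eta\log n$.*

*ARES$(k^*,L)$ has completion time $O(\log n)$ and work $O(n)$, and all levels are $O(1+\log\log\Delta/\log k^*)$. If moreover $\Delta\le(\log n)^{O(1)}$, then no ball sends more than $3k^*$ requests.*

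The lower bound applies to every protocol in the model of Section 2.1. Nodes may have identifiers, shared randomness and a description of $G$. Time and message size are unrestricted.

**Theorem 3 (Lower bound).** *Let $k,L\ge1$ be integers with $64Lk\le\Delta\le n/4$. There is a $\Delta$-regular graph, with one ball per client, on which the following holds when the local labels are uniformly random. Any protocol assigns all balls with load at most $L$ and fan-out at most $k$ with probability at most*
$$\exp\left(-\frac n{4\Delta}\Big(\frac{k}{e^5\Delta}\Big)^{k(Lk+1)}\right).$$

Call $(k,L)$ *achievable* if some protocol attains fan-out at most $k$ and load at most $L$, with probability at least $1/2$, on every $(\Delta,\rho)$-almost-regular instance and for every labeling.

**Corollary 4.** *For a constant integer $L>\rho d$, let $k_{\rm opt}$ be the least $k$ such that $(k,L)$ is achievable.*

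1. *If $\Delta=O(\sqrt{\log n})$, then $k_{\rm opt}=\Theta(\Delta)$.*
2. *If $\Delta=\omega(\sqrt{\log n})$, then $k_{\rm opt}=\Theta(\kappa)$. If also $d=1$ and $\Delta=n^{o(1)}$, then $k_{\rm opt}=(1+o(1))\kappa$.*

*Moreover, if $\Delta\ge\log n$ and $dk_0\le k\le\Delta$, then the least $L$ such that $(k,L)$ is achievable is $\Theta(1+\log n/(k^2\log\Delta))$.*

We now define the variant ERAS$(k,L)$, which has three *eras* of $k$ rounds each. Every ball draws a random list of $3k$ distinct neighbors and tries one per round until it is accepted. Servers handle requests in random order and never evict. In era $i\in\{1,2,3\}$, a server accepts a request if its current load is less than $L+i-1$.

**Theorem 5 (Final answers).** *Fix an integer $L>\rho d$. There is a constant $\eta$ such that the following holds for $\eta\log n\le\Delta\le\exp((\log n)^{1/4})$ and $k=\lceil4\sqrt{\log n/\log\Delta}\,\rceil$.*

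*On every $(\Delta,\rho)$-almost-regular graph, w.h.p., ERAS$(k,L)$ assigns all balls within $3k$ rounds, with load at most $L+2$ and work $O(n)$. Conversely, every protocol that achieves constant load w.h.p. on these graphs, and opens $O(1)$ links per node per round, needs $\Omega(k)$ rounds.*

## 3 Proof of Theorem 1: Hall's Condition

We generate the list of a ball $b$ in two steps. First we draw a uniform $\Delta$-subset $N(b)$ of its client's neighborhood, and then we draw the list from $N(b)$. In all upper-bound proofs we condition on the sets $N(b)$.

These sets define a graph $G'$ between at most $dn$ balls and the $n$ servers. In $G'$, balls have degree $\Delta$ and servers have degree at most $\lambda\Delta$. Note also that $L>\lambda$ implies $L\ge2$.

**Definition 6.** The *candidate graph* $H\subseteq G'$ joins each ball to its $k$ candidates. For a set $A$ of balls, $\Gamma(A)$ is the set of their candidates. The set $A$ is *connected* if $A\cup\Gamma(A)$ induces a connected subgraph of $H$. It is *violating* if $|A|>L|\Gamma(A)|$.

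The connected pieces of a set have disjoint candidate sets. Hence every violating set contains a connected violating set.

**Lemma 7.**

1. *If a ball has level $j\ge1$, then each of its candidates is full and holds only balls of level at least $j-1$.*
2. *ARES terminates if and only if there is no violating set.*

*Proof.* A full server stays full, and the lowest level it holds never decreases. Each candidate of a ball of level $j$ rejected or evicted that ball at level $j-1$. At that moment the candidate was full and held no ball of lower level. This proves the first claim.

A violating set clearly prevents termination. Suppose there is none, and that an alive ball $b$ has level $J$. Let $B_j$ be the set of balls of level at least $j$. For $1\le j\le J$, the servers in $\Gamma(B_j)$ hold $L|\Gamma(B_j)|\ge|B_j|$ balls, all in $B_{j-1}\setminus\{b\}$. Thus $|B_{j-1}|>|B_j|$, and so $J<dn$. Levels are therefore bounded, and only finitely many requests are sent. ∎

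It remains to exclude connected violating sets.

### 3.1 Connected Sets with Few Candidates

For a subtree $F$ of $G'$ and a ball $b$ of $F$, let $x_b$ be the fraction of the servers of $N(b)$ that belong to $F$.

**Lemma 8.** *Let $f=m+s-1$. The probability that some connected set $A$ has $|A|=m$ and $|\Gamma(A)|=s$ is at most*
$$en\,(e\lambda k)^f\,\max_F\prod_{b\in F}x_b^{\,k-\deg_F(b)}.$$
*The maximum is over subtrees of $G'$ with $m$ balls and $s$ servers in which every ball has degree at most $k$.*

*Proof.* A spanning tree $F\subseteq H$ of $A\cup\Gamma(A)$ has $f$ edges. By Lemma 15, there are at most $en(e\lambda\Delta)^f$ possible trees. Each lies in $H$ with probability at most $(k/\Delta)^f$.

Given that $F\subseteq H$, the other $k-\deg_F(b)$ candidates of $b$ form a uniform subset of its remaining neighbors. They all belong to $F$ with probability at most $x_b^{k-\deg_F(b)}$, independently over $b$. ∎

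Define $\zeta>0$ by $\lambda/(\lfloor\lambda\rfloor+1)=1-2\zeta$.

**Lemma 9 (Large sets).** *If $k\ge k_0$, then with probability $1-O(n^{-2})$ every connected violating set has fewer than $6\log n/(\zeta^2k)$ balls.*

*Proof.* Let $s<m/L$, so that $f\le2m$. For every tree in Lemma 8, the bound on server degrees gives
$$\sum_bx_b\le\lambda s<(1-2\zeta)m.$$
Hence at least $\zeta m$ balls have $x_b\le1-\zeta$. Their exponents sum to at least $\zeta km-2m$.

Summing Lemma 8 over $s$, the probability of a connected violating set of size $m$ is at most
$$en\,m\,(e\lambda k)^{2m}e^{-\zeta(\zeta k-2)m}\le en\,e^{-\zeta^2km/2}.$$
Now sum over $m\ge6\log n/(\zeta^2k)$. ∎

For small sets we prove a stronger expansion property, which we use again in Section 4. In case (b) of Theorem 1 we have $\ell\to\infty$ and
$$k\le\sqrt{\log n},\qquad Lk^2\ell\ge(1+\varepsilon)^2\log n.\tag{2}$$

**Lemma 10 (Small sets).** *In case (b), let $\gamma=\varepsilon/16$ and $g=\min\{k,\Delta/k\}^\gamma$. W.h.p., every connected set $A$ with $Lk/(1+\varepsilon)\le|A|\le k\ell^2$ satisfies $|\Gamma(A)|>g|A|$.*

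*Proof.* Fix $m$ in this range and $s\le gm$. Put $y=\Delta/k$, so that $y\ge e^\ell$ by (2). Both $g$ and $\ell^2$ are at most $y^\gamma$. Therefore
$$x_b\le s/\Delta\le g\ell^2/y\le e^{-(1-2\gamma)\ell}.$$

Since $f\le2k^\gamma m$ and $k\ge k_0$, we have $f\le f\log(e\lambda k)\le\gamma km$. The bound in Lemma 8 is thus at most
$$en\exp\big(\gamma km-(1-\gamma)(1-2\gamma)km\ell\big)\le en\exp\big(-(1-4\gamma)km\ell\big).$$

By (2), $km\ell\ge(1+\varepsilon)\log n$. Also $(1-4\gamma)(1+\varepsilon)\ge1+\varepsilon/2$. So each pair $(m,s)$ contributes at most $en^{-\varepsilon/2}$, and there are only $(\log n)^{O(1)}$ pairs. ∎

**Wrapping up.** Consider a connected violating set with $m$ balls and $s$ candidates. Then $m>Ls\ge Lk$.

*Case (a).* If $k=\Delta$, then $H=G'$, and counting edges gives $m\le\lambda s$, a contradiction. If $k\ge c\sqrt{\log n}$ with $c\ge\sqrt6/\zeta$, then $m>k\ge6\log n/(\zeta^2k)$, and Lemma 9 excludes the set.

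*Case (b).* By (2), $6\log n/(\zeta^2k)\le k\ell^2$. Lemmas 9 and 10 therefore cover all possible sizes.

*Case (c).* By Lemma 9 we may assume that $k<m<6\log n/(\zeta^2k)$. Then $k=O(\sqrt\Delta)$, and
$$s<m/L=O(k\log\Delta),$$
so $s\le\Delta^{2/3}$. The bound in Lemma 8 is at most
$$en(e\lambda k)^{2m}\Delta^{-(k-2)m/3}\le en\,\Delta^{-km/4}\le en^{1-c/4}.$$
Take $c\ge12$ and sum over the $O(\log^2n)$ pairs $(m,s)$.

In each case, Lemma 7 completes the proof of Theorem 1. ∎

## 4 Proof of Theorem 2: Completion Time and Work

**Definition 11.** A ball is *promoted* if its level is at least 1. A *cluster* is a maximal connected set of promoted balls.

The main step is the following lemma.

**Lemma 12.** *Fix $L>\lambda$. There are constants $\alpha\in(0,1/4]$ and $\eta\ge1$ such that the following holds for $\Delta\ge\eta\log n$ and $k_0\le k\le\sqrt{\log n}$. With probability $1-O(n^{-2})$, throughout the first $\lceil\log^2n\rceil$ rounds:*

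- *(i) every set $N(b)$ contains at least $2\alpha\Delta$ servers that are not full;*
- *(ii) every cluster has at most $M=6\log n/(\alpha k)$ balls;*
- *(iii) at most $4n/(\alpha k)$ balls are promoted.*

We first deduce the bounds on time and levels. Let $k=k^*$, assume the conclusions of Lemmas 10 and 12, and consider the state after round $\lceil\log^2n\rceil$. By (2), we have $M\le6Lk\ell/\alpha\le k\ell^2$ and $g=k^\gamma$.

**Requests of a cluster.** Every connected set $A$ of promoted balls satisfies
$$L|\Gamma(A)|\ge(1+\varepsilon)|A|.$$
If $|A|\le Lk/(1+\varepsilon)$, this follows from $|\Gamma(A)|\ge k$. Otherwise it follows from Lemma 10 and $L\ge2$. Summing over connected pieces extends the inequality to every set of promoted balls.

Let $K$ be a cluster, and let $K_j$ consist of its balls of level at least $j$. For $j\ge2$, Lemma 7 shows that the servers of $\Gamma(K_j)$ are full and hold only balls of $K_{j-1}$. Hence $|K_{j-1}|\ge(1+\varepsilon)|K_j|$. The total number of requests sent by the balls of $K$ is therefore at most
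$$k\Big(|K|+\sum_{j\ge1}|K_j|\Big)\le\frac{3k|K|}\varepsilon.\tag{3}$$

**Completion time.** Suppose that a ball $b_t$ sends a request in round $t\le\lceil\log^2n\rceil$. We define $b_{t-1},\dots,b_1$ so that $b_i$ sends a request in round $i$. In round $i$, the ball $b_{i+1}$ was either rejected or evicted. In the first case let $b_i=b_{i+1}$. In the second case let $b_i$ be the ball that replaced it.

A ball that causes an eviction is promoted, and it shares a candidate with the evicted ball. So all terms of the sequence lie in one cluster, except possibly a final run of one unpromoted ball. Such a run has length at most $k$. By (3),
$$t\le k+3kM/\varepsilon=O(\log n).$$
This is less than $\log^2n$, so the protocol terminates within $O(\log n)$ rounds.

**Levels.** Suppose that a ball $b$ has level $h\ge2$, and put $A_h=\{b\}$. For $j=h,\dots,2$, form $A_{j-1}$ by adding to $A_j$ all balls held by $\Gamma(A_j)$. By Lemma 7, each $A_j$ is connected and consists of balls of level at least $j$.

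We have $|A_{h-1}|\ge Lk$, and Lemma 10 gives $|A_{j-1}|\ge g|A_j|$ for $2\le j<h$. Thus $Lkg^{h-2}\le M$, which yields
$$k^{\gamma(h-2)}\le(6/\alpha)\log\Delta.$$
This is the claimed bound on levels. If $\Delta\le(\log n)^{O(1)}$, then $k^\gamma=(\log n)^{\Omega(1)}$. In that case $h\le2$, and each ball sends at most $3k$ requests.

### 4.1 Proof of Lemma 12

At the start of each round, give every alive ball an independent uniform *stamp* in $[0,1]$, and handle the requests in order of their stamps. This produces the random orders required by Algorithm 1. A *step* is the handling of one request. We reveal each list entry at the step in which it is first used.

We *stop* the process at the end of round $\lceil\log^2n\rceil$, or immediately after a step that violates (i), whichever comes first. In this subsection, clusters are those present at the stopping time.

Consider a level-0 request of a ball $b$ in the stopped process. Its destination is uniform among the unused servers of $N(b)$. There are at least $\Delta-k\ge\Delta/2$ of these, and at least $2\alpha\Delta-k\ge\alpha\Delta$ of them are not full. Conditionally on the past, therefore:

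- **(P1)** the request goes to any given server with probability at most $2/\Delta$;
- **(P2)** it is accepted with probability at least $\alpha$;
- **(P3)** given that it is accepted, it goes to any given server with probability at most $1/(\alpha\Delta)$.

A *capture* is a step in which a request of level at least 1 either enters a server that is not full or evicts a ball of level 0. We claim that
$$\text{the balls of a cluster }K\text{ perform at most }|K|\text{ captures.}\tag{4}$$
To see this, count the balls of $K$ that are currently held at level at least 1. A capture by a ball of $K$ increases the count by one. No other step changes it, because a promoted ball can be evicted only by a ball of its own cluster.

**Process Analysis in Two Stages.** The first $k$ rounds contain no evictions. The following lemma concerns a constant number of these rounds and is proved in Appendix B.

**Lemma 13 (Stage I: Few balls remain alive).** *There are constants $\alpha\in(0,1/4]$, $T$ and $\eta$ such that the following holds for $\Delta\ge\eta\log n$ and $k\ge T$. With probability $1-O(n^{-2})$, at the end of round $T$:*

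- *every $N(b)$ contains at least $3\alpha\Delta$ servers that are not full;*
- *every server is adjacent in $G'$ to at most $\alpha^2\Delta/4$ alive balls.*

For a set $R$ of servers, let $A(R)$ be the union of the clusters that contain a ball within distance 3 of $R$ in $H$.

**Lemma 14 (Stage II: Promoted balls are sparse).** *For every fixed nonempty $R\subseteq\mathcal S$ and every $z>0$,*
$$\Pr\big(|A(R)|\ge z\big)\le2e^{|R|-\alpha kz/2}.$$

*Proof.* Suppose that $A=A(R)$ has $m\ge1$ balls. A cluster $K\subseteq A$ can be connected using at most $2(|K|-1)$ edges of $H$, and joined to $R$ using at most three more. So $A$ is covered by a forest $F\subseteq H$ with $f\le3m$ edges, each of whose trees contains exactly one vertex of $R$.

Such a forest has $f$ vertices outside $R$. By Lemma 15, there are at most $e^{|R|}(2e\lambda\Delta)^f$ possible pairs $(F,A)$ with $f$ edges.

The balls of $A$ have sent all their $km$ level-0 requests. Each of these requests that was accepted ended in an eviction, and that eviction was a capture by a ball of the same cluster. By (4), at most $m$ of them were accepted.

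Fix $(F,A)$. Specify the list position of each edge of $F$, in at most $k^f$ ways. Also specify $m$ of the $km$ list positions of $A$ that include all those accepted at level 0, in at most $(ek)^m$ ways. At least $km-m-f\ge(k-4)m$ positions of $A$ remain, and each must produce a rejected level-0 request in the stopped process.

Reveal all unused list entries after the stopping time; the bound in (P1) holds for these entries too. By (P1), (P2) and Lemma 16(2), all the requirements are met with probability at most $(2/\Delta)^f(1-\alpha)^{(k-4)m}$. Consequently, for $k\ge k_0$,
$$\Pr(|A(R)|=m)\le e^{|R|}\sum_{f\le3m}(4e\lambda k)^f(ek)^me^{-\alpha(k-4)m}\le e^{|R|-\alpha km/2}.$$
Summing over $m\ge z$ proves the lemma. ∎

**Wrapping up.** Apply Lemma 14 with $z=M$ to each single server, and with $z=4n/(\alpha k)$ to $R=\mathcal S$. This gives (ii) and (iii) for the stopped process, with probability $1-O(n^{-2})$. It remains to show that the process is not stopped by a violation of (i).

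Assume the conclusion of Lemma 13. Then (i) holds up to round $T$, since full servers stay full. Fix a ball $b$. A server of $N(b)$ that becomes full after round $T$ does so in one of three ways.

1. It accepts, at level 0, a ball that has never been accepted before.
2. It accepts a request of level at least 1.
3. It accepts, at level 0, a ball that was previously evicted.

In the first case, the ball $b'$ was alive at the end of round $T$. In each step, reveal whether the request is accepted before revealing its destination. By (P3), a first acceptance of $b'$ at level 0 falls in $N(b)$ with conditional probability at most $|N(b')\cap N(b)|/(\alpha\Delta)$. These bounds sum to at most
$$\frac{\Delta\cdot\alpha^2\Delta/4}{\alpha\Delta}=\frac{\alpha\Delta}4.$$
By Lemma 16(1), the first case occurs fewer than $\alpha\Delta/2$ times, except with probability $e^{-\alpha\Delta/12}$.

In the second case, the step is itself a capture by a ball of $A(N(b))$. In the third case, the latest eviction of the accepted ball was a capture by a ball within distance 3 of $N(b)$ in $H$. Different servers correspond to different captures. By (4), these two cases together occur at most $|A(N(b))|$ times. For $k\ge8/\alpha^2$, Lemma 14 gives
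$$\Pr\big(|A(N(b))|\ge\alpha\Delta/2\big)\le2e^{-\Delta}.$$

Take $\eta$ large and apply a union bound over $b$. With probability $1-O(n^{-2})$, every $N(b)$ still has more than $2\alpha\Delta$ non-full servers at the stopping time. So (i) was never violated, and Lemma 12 follows. ∎

### 4.2 The Work Complexity of ARES

A request causes at most two further messages, namely an answer and an eviction notice. It is thus enough to count requests. By (3) and Lemma 12(iii), the promoted balls send at most $12n/(\alpha\varepsilon)$ requests in total.

Now consider the level-0 requests of the stopped process. Every level-0 acceptance of a ball, apart from its first, follows a capture that evicted it. By (4), at most $2dn$ level-0 requests are accepted. By (P2), the probability that more than $4dn/\alpha$ of them are sent is at most
$$\Pr\big(\mathrm{Bin}(\lceil4dn/\alpha\rceil,\alpha)\le2dn\big)\le e^{-dn/2}.$$
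W.h.p. the stopped process contains the entire execution. This completes the proof of Theorem 2. ∎

## 5 Proof of Theorem 3: The Lower Bound

Take $\lfloor n/\Delta\rfloor-1\ge n/(2\Delta)$ disjoint copies of $K_{\Delta,\Delta}$, called *blocks*. Put any $\Delta$-regular bipartite graph on the remaining nodes.

We expose the random labels as they are used. Give every node $w$ an independent uniform ordering $\pi_w$ of its neighbors. When $w$ opens a link, connect it to the first node in $\pi_w$ to which it has no open link, at a uniformly random unused label of that node.

The history reveals only a prefix of $\pi_w$, and all nodes in that prefix are already linked to $w$. So the new endpoint is uniform among the remaining neighbors, as it is under random labels. Only one side sends in each phase, so no link is opened from both ends at once.

Call the first $k$ entries of $\pi_w$ the *head* of $w$. In each block, fix a set $A$ of $m=Lk+1$ clients and a set $U$ of $k$ servers. The block is *bad* if both of the following hold.

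1. Every client in $A$ has head $U$, as a set.
2. For every server $u$ of the block, the head of $u$ avoids $A$ and all clients whose heads contain $u$.

**A bad block defeats every protocol.** In a bad block, no link belongs to the heads of both of its endpoints. Consider an execution with fan-out at most $k$. We claim that the $i$-th link opened by a node $w$ of the block leads to $\pi_w(i)$.

Suppose this holds for all earlier openings. The links from $w$ to $\pi_w(1),\dots,\pi_w(i-1)$ are then open. The link to $\pi_w(i)$ is not, because that node has opened only links in its own head. The claim follows by induction.

Hence all open links of $A$ lead to $U$. The $Lk+1$ balls of $A$ cannot be placed on these $k$ servers with load $L$.

**Bad blocks are likely to exist.** Condition 1 has probability
$$\binom\Delta k^{-m}\ge\Big(\frac k{e\Delta}\Big)^{km}.$$

Let $z_u$ count the clients outside $A$ whose heads contain $u$. It is binomial with mean at most $k\le\Delta/64$, so $\Pr(z_u\ge\Delta/8)\le2^{-\Delta/8}$. Since $\Delta\ge64$, all the $z_u$ in the block are below $\Delta/8$ with probability at least $1/2$. This event is independent of condition 1.

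On this event, the head of $u$ must avoid $y_u=m+z_u\le\Delta/4$ clients. It does so with probability at least
$$\Big(1-\frac{4y_u}{3\Delta}\Big)^k\ge e^{-2ky_u/\Delta}.$$
The servers' orderings are independent, and $\sum_uy_u\le\Delta(m+k)\le2m\Delta$. So condition 2 has conditional probability at least $e^{-4km}$.

Each block is therefore bad with probability at least $\frac12(k/(e^5\Delta))^{km}$, independently of the others. This proves Theorem 3. ∎

*Proof of Corollary 4.* The upper bounds follow from Theorem 1, since ARES$(k,L)$ has fan-out at most $dk$. In part 2 we use that $\kappa\ge L^{-1/2}$, and that $\kappa\to\infty$ when $\Delta=n^{o(1)}$.

For the lower bounds, put $\psi=k(Lk+1)(\log(\Delta/k)+5)$. The probability in Theorem 3 tends to zero whenever $\log(n/\Delta)-\psi\to\infty$. By averaging, $(k,L)$ is then not achievable. If a parameter chosen below is zero, the corresponding lower bound is trivial.

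For part 1, take $k=\lfloor\theta\Delta\rfloor$. A sufficiently small constant $\theta$ ensures that $64Lk\le\Delta$ and $\psi\le\frac14\log n$.

For part 2, take $k=\lfloor\theta\kappa\rfloor$. Then $\log(\Delta/k)=(1+o(1))\ell$, and so
$$\psi\le(1+o(1))\,\theta^2\Big(1+\frac1{Lk}\Big)\log n.$$
If $\Delta\le\sqrt n$, then $\theta=1/3$ suffices. If $\Delta>\sqrt n$, then $\kappa=O(1)$ and there is nothing to prove. If $\Delta=n^{o(1)}$, then $k\to\infty$ and every fixed $\theta<1$ suffices.

For the last statement, take any $k\ge1$ and $L=\lfloor\log n/(64k^2\log\Delta)\rfloor$. If $L\ge1$, then $64Lk\le\Delta\le n^{1/64}$ and $\psi\le\frac1{16}\log n$. ∎

## 6 Proof of Theorem 5: Final Answers

The lower bound follows from Corollary 4. Indeed, $\ell=\Theta(\log\Delta)$ in this range, and $t$ rounds give fan-out $O(t)$.

For the upper bound, note that $k\le\sqrt{\log n}$ and $k/\log\Delta\to\infty$. Let $N^2(b)$ be the set of at most $\lambda\Delta^2$ balls that share a neighbor with $b$ in $G'$. A ball *survives* an era if it is alive at the end of that era.

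**First era.** These rounds coincide with the first $k$ rounds of ARES$(k,L)$. By Lemma 12, w.h.p. the process of Section 4.1 is not stopped during them. In the stopped process, $m$ given balls are all rejected $k$ times with probability at most $e^{-\alpha km}$, by (P2). For $m=\lceil M\rceil$,
$$dn(\lambda\Delta^2)^me^{-\alpha km}\le dn\,e^{-\alpha km/2}\le dn^{-2}.$$
So w.h.p. every $N^2(b)$ contains at most $M$ survivors. Here $M=O(\sqrt{\Delta\log\Delta})$, and hence $M\le\Delta^{2/3}/2$.

**Second era.** A server rejects only if it has accepted a survivor of the first era. At most $M$ servers of $N(b)$ can do so. Each request of $b$ is thus rejected with conditional probability at most $M/(\Delta-3k)\le\Delta^{-1/3}$. The probability that some $N^2(b)$ contains $k$ survivors of this era is at most
$$dn(\lambda\Delta^2)^k\Delta^{-k^2/3}\le dn\,\Delta^{-k^2/4}\le dn^{-3}.$$

**Third era.** A server now rejects only if it has accepted a survivor of the second era. Fewer than $k$ servers of $N(b)$ can do so. Since $b$ tries $k$ distinct servers, it is accepted.

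The first era uses $O(n)$ messages, by the count of level-0 requests in Section 4.2. Its survivors would be promoted in round $k+1$ of ARES, so there are at most $4n/(\alpha k)$ of them by Lemma 12(iii). Each sends at most $2k$ further requests. The total work is therefore $O(n)$. ∎

## 7 Conclusions and Future Work

We have determined the worst-case fan-out of constant-load allocation on almost-regular graphs with local link labels. It is largest at degree about $\sqrt{\log n}$ and falls to a constant at polynomial degree. Above a sufficiently large logarithmic degree, optimal fan-out is compatible with logarithmic time and linear work.

Several questions remain. Below degree $\eta\log n$ we prove that ARES terminates, but we give no comparable bounds on its time or work. We do not know whether the leading constant in (1) can be attained when servers must answer immediately and irrevocably. Finally, our lower bound uses local labels in an essential way. It would be interesting to find the optimal fan-out when clients know the names of their neighbors in advance.

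## A Mathematical Tools

The following facts are standard.

**Lemma 15 (Counting forests).** *Let $R$ be a set of $r$ vertices in a graph of maximum degree at most $D$. There are at most $e^r(eD)^f$ forests with $f$ edges in which every tree contains exactly one vertex of $R$.*

*Proof.* We may take $D$ to be an integer. Explore the forest breadth-first from $R$. For each of the $r+f$ vertices, write $D$ bits marking the edges to its children. The resulting string has $f$ ones and determines the forest. Finally, $\binom{D(r+f)}f\le(eD)^f(1+r/f)^f\le e^r(eD)^f$. ∎

**Lemma 16 (Adaptive trials).** *Consider finitely many trials, performed in an order that may depend on the past.*

1. *If their conditional success probabilities always sum to at most $\mu$, then at least $2\mu$ of them succeed with probability at most $e^{-\mu/3}$.*
2. *Suppose that each trial $i$ is performed at most once, and then succeeds with conditional probability at most a fixed number $p_i>0$. Then all trials are performed and succeed with probability at most $\prod_ip_i$.*

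*Proof.* Let $S$ be the number of successes so far, and $Q$ the sum of the conditional probabilities so far. Then $2^Se^{-Q}$ is a supermartingale, and Markov's inequality gives the bound $(e/4)^\mu\le e^{-\mu/3}$.

For the second claim, divide the indicator that no trial has yet failed by the product of $p_i$ over the trials performed so far. This ratio is a supermartingale with initial value 1. ∎

**Theorem 17 (Concentration; see [10]).**

1. *Suppose that balls independently enter at most one bin each, with arbitrary distributions. Then nondecreasing functions of the loads of distinct bins are negatively associated.*
2. *If $X$ is a sum of $m$ independent or negatively associated variables in $[0,1]$, then $\Pr(X\ge\mathbf EX+z)\le e^{-2z^2/m}$.*
3. *If $X$ is a sum of $m$ supermartingale differences of absolute value at most $a$, then $\Pr(X\ge z)\le e^{-z^2/(2ma^2)}$.*

## B Proof of Lemma 13

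Write $P_j(\mu)=\Pr(\mathrm{Poi}(\mu)\ge j)$ and $\phi(\mu)=\mathbf E\min\{\mathrm{Poi}(\mu),L\}$. Each $P_j$ is nondecreasing and 1-Lipschitz, and $\phi'=1-P_L$. The function $\phi$ increases from 0 to $L>\lambda$, so $\phi(\mu^*)=\lambda$ for some $\mu^*$. Set
$$\alpha=\frac{1-P_L(\mu^*)}4,\qquad\mu_0=0,\qquad a_t=\lambda-\phi(\mu_t),\qquad\mu_{t+1}=\mu_t+a_t.$$
Since $0\le\phi'\le1$, induction gives $0\le a_t\le\mu^*-\mu_t$. Thus $\mu_t\le\mu^*$ and $a_t\to0$. Fix $T$ with $a_T\le\alpha^2/8$.

In the first $T\le k$ rounds, a server is full exactly when it has received at least $L$ requests. Let $\mathcal E_t(\delta)$ be the event that both of the following hold after round $t$.

- **(E1)** For every ball $b$ and $1\le j\le L$, at most $(P_j(\mu_t)+\delta)\Delta$ servers of $N(b)$ have received at least $j$ requests.
- **(E2)** Every server is adjacent to at most $(a_t+\delta)\Delta$ alive balls.

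The event $\mathcal E_0(\delta)$ always holds. Put $C=(\lambda+1)(\lambda+5)+3$. Fix $t<T$ and a constant $\delta\in(0,1]$, and condition on any history that satisfies $\mathcal E_t(\delta)$. We show that $\mathcal E_{t+1}(C\delta)$ fails with probability $O(n)e^{-\Omega(\Delta)}$.

**Loads.** Let $q=\lceil1/\delta\rceil$ and $x\in\{1/q,2/q,\dots,1\}$. Let $Y_u(x)$ count the requests to $u$ in round $t+1$ with stamp at most $x$. It is a sum of at most $(a_t+\delta)\Delta$ independent Bernoulli variables, each with parameter at most $x/(\Delta-T)$. A Bernoulli variable with parameter $p$ is stochastically dominated by $\mathrm{Poi}(-\log(1-p))$. So for large $n$, $Y_u(x)$ is dominated by $\mathrm{Poi}(a_tx+2\delta)$.

Let $Z$ be the number of earlier requests received by a uniformly random server of $N(b)$. By (E1), $\Pr(Z\ge i)\le P_i(\mu_t)+\delta$ for all integers $i\le L$. For $j\le L$, consider the fraction of $N(b)$ that has received at least $j$ requests by stamp $x$. Its expectation is at most
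$$\Pr\big(Z+\mathrm{Poi}(a_tx+2\delta)\ge j\big)\le P_j(\mu_t+a_tx)+3\delta,$$
where the Poisson variable is independent of $Z$.

By parts 1 and 2 of Theorem 17, the fraction itself is at most
$$P_j(\mu_t+a_tx)+4\delta,\tag{5}$$
except with probability $e^{-2\delta^2\Delta}$. Let $\mathcal F$ be the event that (5) holds for all $b$, $j$ and $x$. Taking $x=1$ shows that $\mathcal F$ implies (E1) for round $t+1$, with error $4\delta\le C\delta$.

**Alive balls.** Fix a server $u$. For each alive neighbor $b$ of $u$, let $\sigma_b$ be its stamp rounded up to a multiple of $1/q$, and put
$$p_b=P_L(\mu_t+a_t\sigma_b)+5\delta.$$
Let $W_b$ indicate that $b$ is rejected and that at most $(p_b-\delta)\Delta$ servers of $N(b)$ were full just before its step. On $\mathcal F$ the second condition always holds, so $\sum_bW_b$ counts the neighbors of $u$ that remain alive.

Reveal all stamps, and then the destinations in stamp order. The conditional probability that $W_b=1$ is at most $(p_b-\delta)\Delta/(\Delta-T)\le p_b$. The variables $p_b$ are independent, lie in $[0,6]$, and satisfy
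$$\mathbf Ep_b\le I+(\lambda+5)\delta,\qquad\text{where }\ I=\int_0^1P_L(\mu_t+a_tx)\,dx.$$
Since $\phi'=1-P_L$, we have $a_tI=a_t-\phi(\mu_{t+1})+\phi(\mu_t)=a_{t+1}$.

Apply Theorem 17(2) to $\sum_bp_b/6$ and Theorem 17(3) to $\sum_b(W_b-p_b)$. Except with probability $e^{-\Omega(\Delta)}$,
$$\sum_bW_b\le(a_t+\delta)\Delta\big(I+(\lambda+5)\delta\big)+2\delta\Delta\le(a_{t+1}+C\delta)\Delta.$$
A union bound over $u$ and over the events defining $\mathcal F$ completes the induction step.

Start with $\delta=C^{-T}\alpha^2/8$. For a sufficiently large $\eta$, the event $\mathcal E_T(\alpha^2/8)$ holds with probability $1-O(n^{-2})$. On this event every server has at most $\alpha^2\Delta/4$ alive neighbors. The fraction of full servers in every $N(b)$ is at most $P_L(\mu^*)+\alpha^2/8\le1-3\alpha$. ∎
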